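# A SHORT PROOF OF THE GOWDA–SZNAJDER THEOREM ON QUADRATIC REPRESENTATIONS IN SYMMETRIC CONE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Sznajder proved that, for a quadratic representation on a Euclidean Jordan algebra, positive definiteness and the **GUS**, **P**, $\mathbf R_0$, and **Q** properties are all equivalent. This note gives a short proof of their theorem. The difficult implication, from the **Q**-property to positive definiteness, is obtained by expanding a single inner product, and the argument applies to every self-adjoint automorphism of a self-dual cone. The same expansion, together with an elementary inequality, also gives a short proof of their theorem on algebra automorphisms of the Lorentz space $\mathcal L^n$.

**Key Words.** Euclidean Jordan algebra, self-dual cone, quadratic representation, conjugate decomposition, **Q**-property, **GUS**-property.

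**Mathematics Subject Classification.** Primary 90C33, 17C55, Secondary 15B48

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$. Given a linear transformation $L$ on $V$ and $q\in V$, the *linear complementarity problem* $\mathrm{LCP}(L,K,q)$ asks for an $x$ with

$$x\in K,\qquad Lx+q\in K,\qquad \langle Lx+q,x\rangle=0.$$

Solvability for every $q$ (the **Q**-property) is in general much weaker than unique solvability for every $q$ (the **GUS**-property). For certain transformations that preserve $K$, however, the two coincide. The main example is the *quadratic representation* of an element $a\in V$,

$$P_a x:=2a\circ(a\circ x)-a^2\circ x.$$

The following results are known.

(1) On real symmetric matrices, $P_AX=AXA$. Sampangi Raman [10] showed that this map has the **Q**-property exactly when $A$ or $-A$ is positive definite. Balaji and Parthasarathy [1] characterized the **Q**-property of $X\mapsto AXA^T$ for normal $A$.

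(2) Malik and Mohan [8] proved the analog of Sampangi Raman's result on the Lorentz space $\mathcal L^n$.

(3) The main theorem of Gowda and Sznajder [3, Theorem 6.5] covers all Euclidean Jordan algebras. It says that the **Q**, $\mathbf R_0$, **P**, and **GUS** properties of $P_a$ are each equivalent to its positive definiteness. When $V$ is simple, they hold exactly when $a$ or $-a$ is interior to $K$.

(4) The same authors [3, Theorem 5.1] showed that, for an algebra automorphism of $\mathcal L^n$, each of these four properties holds exactly when $-1$ is not an eigenvalue.

The proof of (3) in [3] builds on an idea from [10]. It uses the identity $P_{P_b s}=P_bP_sP_b$ to replace $a$ by an element $s$ with eigenvalues $\pm1$. It then computes Peirce components of $x\circ P_sx$, constructs an unsolvable problem in a simple algebra with the help of a rank two subalgebra, and passes to general algebras by the structure theorem.

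Our proof needs none of these steps. For invertible $a$, a solution of the problem with $q=P_aw$ writes $w$ as a difference of two elements of $K$ that are orthogonal for the bilinear form of $P_a$. This gives $\langle P_aw,w\rangle\ge0$ at once.

Such a splitting is, up to sign, a *conjugate decomposition* in the sense of Han and Mangasarian [5]. They generalized Moreau's decomposition [9] in this way in order to deduce definiteness of a matrix from its behavior on cones, and that idea is theirs. The observation made here is that the **Q**-property itself supplies the decomposition, while $P_a(K)=K$ puts both parts in $K$.

The paper is organized as follows.

- Section 2 collects standard facts.
- Section 3 contains the key lemma, which holds on any self-dual cone.
- In Section 4 we deduce (3).
- In Section 5 we prove (4), with one inequality in place of the case analysis in [3].

No result of [3] is used. The separate theorem of [3] on Lyapunov-like transformations is not considered here.

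## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

We follow the terminology of Faraut and Korányi [2]. The unit element is $e$, the interior of $K$ is $K^\circ$, and $L^T$ and $\sigma(L)$ denote the adjoint and the spectrum of $L$. The cone $K$ is closed, convex, and self-dual. Multiplication by any element is self-adjoint, and hence so is $P_a$. We use three textbook facts.

**(J1)** [2, Theorem III.1.2 and Lemma X.2.2] Every $a\in V$ has a spectral decomposition $a=\sum_i a_ie_i$. Here the $a_i$ are real and $\{e_1,\dots,e_r\}$ is a Jordan frame, that is, a set of mutually orthogonal primitive idempotents with sum $e$. The element $a$ lies in $K$, lies in $K^\circ$, or is invertible exactly when all $a_i$ are nonnegative, positive, or nonzero, respectively. Two elements operator commute exactly when they can be decomposed in one frame.

**(J2)** [2, Propositions II.3.1 and III.2.2] If $a$ is invertible, then $P_a$ is invertible and $P_a(K)=K$. By continuity, $P_a(K)\subseteq K$ for every $a$.

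**(J3)** [2, Theorem IV.2.1 and Proposition IV.2.3] A Jordan frame determines an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ such that multiplication by $\sum_k a_ke_k$ acts on $V_{ij}$ as the scalar $(a_i+a_j)/2$. If $V$ is simple, every $V_{ij}$ is nonzero.

Fact (J3) serves only to translate positive definiteness of $P_a$ into a condition on $a$. We write $a^+:=\sum_i\max(a_i,0)e_i$ and $a^-:=a^+-a$. These are orthogonal elements of $K$.

### 2.2. Complementarity properties

The **Q** and **GUS** properties were defined above. A linear transformation $L$ on $V$

- is *positive definite* if $\langle Lx,x\rangle>0$ for all nonzero $x\in V$;
- is *strictly copositive* if $\langle Lx,x\rangle>0$ for all nonzero $x\in K$;
- has the **P**-property if $x=0$ whenever $x$ and $Lx$ operator commute and $x\circ Lx\in-K$;
- has the $\mathbf R_0$-property if $\mathrm{LCP}(L,K,0)$ has no nonzero solution.

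We call $(x,y)$ a *complementary pair* if $x,y\in K$ and $\langle x,y\rangle=0$. Any two such pairs $(x,y)$ and $(u,v)$ satisfy

$$\langle x-u,y-v\rangle=-\langle x,v\rangle-\langle u,y\rangle\le0. \tag{2.1}$$

The next proposition is well known; see [6], [4], and [3, Proposition 3.1] for its three parts. We recall the usual arguments for completeness.

**PROPOSITION 2.1.** *Let $L$ be a linear transformation on $V$.*

*(a) If $L$ is strictly copositive, then it has the $\mathbf Q$-property.*

*(b) For $L$, positive definiteness $\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P\Rightarrow\mathbf R_0$.*

*(c) If $L(K)\subseteq K$, then $\mathbf R_0\Rightarrow\mathbf Q$.*

*Proof.* (a) Suppose first that $L$ is self-adjoint, which is the only case needed for quadratic representations. The function $\frac12\langle Lx,x\rangle+\langle q,x\rangle$ is coercive on $K$, so it has a minimizer there. The first order conditions at the minimizer are exactly $\mathrm{LCP}(L,K,q)$.

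For general $L$, use Karamardian's theorem [6]: the **Q**-property holds if $\mathrm{LCP}(L,K,0)$ and $\mathrm{LCP}(L,K,e)$ have only the zero solution. A solution of either problem has $\langle Lx,x\rangle\le0$, and so it is zero.

(b) If $L$ is positive definite, then (a) gives existence and (2.1) gives uniqueness.

Assume **GUS**, and let $x$ and $y=Lx$ operator commute with $x\circ y\in-K$. Decomposing them in one frame shows that $(x^+,y^+)$ and $(x^-,y^-)$ are complementary pairs. Thus $x^+$ and $x^-$ both solve the problem with $q=y^+-Lx^+=y^--Lx^-$. Hence $x^+=x^-$, that is, $x=0$.

Assume **P**, let $(x,Lx)$ be a complementary pair, and put $z=x-Lx$. Then $x-z^+=Lx-z^-$, and this vector is zero by (2.1). So $x=z^+$ and $Lx=z^-$ operator commute and have Jordan product zero. Hence $x=0$.

(c) For $x\in K$ we have $Lx\in K$, so $\langle Lx,x\rangle\ge0$. Equality means that $x$ solves $\mathrm{LCP}(L,K,0)$. Thus $\mathbf R_0$ implies strict copositivity, and (a) applies. $\square$

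## 3. Cone automorphisms

In this section, $K$ may be any self-dual closed convex cone in a finite dimensional real inner product space.

**LEMMA 3.1.** *Let $L$ be an invertible linear transformation with $L(K)=K$ that has the $\mathbf Q$-property. Then*

$$Lw=L^Tw\quad\Longrightarrow\quad\langle Lw,w\rangle\ge0.$$

*In particular, if $L$ is self-adjoint, then it is positive definite.*

*Proof.* Let $x$ solve $\mathrm{LCP}(L,K,Lw)$ and put $u=x+w$. Then $x\in K$, $Lu\in K$, and $\langle Lu,x\rangle=0$. Since $L^Tw=Lw$, we also have

$$\langle Lx,u\rangle=\langle x,Lx+L^Tw\rangle=\langle x,Lu\rangle=0.$$

As $L(K)=K$, all four vectors $x,Lx,u,Lu$ lie in $K$. Therefore

$$\langle Lw,w\rangle=\langle L(u-x),u-x\rangle=\langle Lu,u\rangle+\langle Lx,x\rangle\ge0.$$

If $L$ is self-adjoint, this holds for every $w$. Then $L$ is positive semidefinite and invertible, hence positive definite. $\square$

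**Remark.** The hypothesis $L(K)=K$ cannot be weakened to $L(K)\subseteq K$. On $R^2_+$, the symmetric matrix $\begin{bmatrix}1&2\\2&1\end{bmatrix}$ is strictly copositive and so has the **Q**-property, but it is indefinite.

## 4. Quadratic representations

**THEOREM 4.1** (Gowda and Sznajder [3, Theorem 6.5]). *For an element $a$ of an arbitrary Euclidean Jordan algebra $V$, these conditions are equivalent:*

*(1) $P_a$ is positive definite.*

*(2) $P_a$ has the $\mathbf{GUS}$-property.*

*(3) $P_a$ has the $\mathbf P$-property.*

*(4) $P_a$ has the $\mathbf R_0$-property.*

*(5) $P_a$ has the $\mathbf Q$-property.*

*When $V$ is simple, they are also equivalent to*

*(6) $a\in K^\circ$ or $-a\in K^\circ$.*

*Proof.* Since $P_a(K)\subseteq K$, Proposition 2.1 gives $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(5)$.

Assume (5). Write $a=\sum_i a_ie_i$ as in (J1), so that $P_ae_i=a_i^2e_i$. As in [3], we test invertibility with $q=-e$. A solution $x$ of $\mathrm{LCP}(P_a,K,-e)$ satisfies

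$$0\le\langle P_ax-e,e_i\rangle=a_i^2\langle x,e_i\rangle-\|e_i\|^2$$

for each $i$, so no $a_i$ is zero. By (J2), $P_a$ is invertible and $P_a(K)=K$. Since $P_a$ is self-adjoint, Lemma 3.1 gives (1).

Finally, by (J3), $P_a$ acts on $V_{ij}$ as the scalar

$$2\left(\frac{a_i+a_j}{2}\right)^2-\frac{a_i^2+a_j^2}{2}=a_ia_j.$$

When $V$ is simple, every $V_{ij}$ is nonzero. Then (1) says that $a_ia_j>0$ for all $i,j$, which is (6). $\square$

## 5. Algebra automorphisms of $\mathcal L^n$

For $n>1$, the algebra $\mathcal L^n$ is $R\times R^{n-1}$ with the usual inner product. Writing $x=(x_0,\bar x)$, we have

$$x\circ y=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x),\qquad e=(1,0),\qquad K=\{x:x_0\ge\|\bar x\|\}.$$

An *algebra automorphism* is an invertible linear map $L$ that preserves the Jordan product. It has the familiar form

$$Lx=(x_0,D\bar x),\qquad D\text{ orthogonal}. \tag{5.1}$$

Indeed, $Le=e$. If $x\ne0$ and $x_0=0$, then $Lx$ is not a multiple of $e$, while $(Lx)^2=L(x^2)=\|x\|^2e$. This forces $(Lx)_0=0$ and $\|Lx\|=\|x\|$.

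The long part of [3, Theorem 5.1] is the proof of uniqueness. General criteria for the **GUS**-property on $\mathcal L^n$ were found later by Yang and Yuan [11] and in [7]. We do not need them, because the following lemma suffices.

**LEMMA 5.1.** *Let $(x,y)$ and $(u,v)$ be complementary pairs in $\mathcal L^n$ with*

$$x_0-u_0=y_0-v_0\qquad\text{and}\qquad\|\bar x-\bar u\|=\|\bar y-\bar v\|.$$

*Then $\bar x+\bar y=\bar u+\bar v$.*

*Proof.* Put $t=x_0-y_0=u_0-v_0$, $p=\bar x+\bar y$, and $s=\bar u+\bar v$. Reversing both pairs if necessary, we may assume $t\ge0$. Since $\langle\bar x,\bar y\rangle=-x_0y_0$,

$$\|p\|^2=\|\bar x\|^2+\|\bar y\|^2-2x_0y_0\le t^2,$$

and likewise $\|s\|\le t$. By $\|\bar y\|\le y_0$ and the Cauchy–Schwarz inequality,

$$\langle\bar y,p\rangle=\|\bar y\|^2-x_0y_0\le-ty_0\le\langle\bar y,s\rangle.$$

In the same way, $\langle\bar v,s\rangle\le\langle\bar v,p\rangle$. Adding these gives $\langle\bar y-\bar v,p-s\rangle\le0$. As $\bar x-\bar u=(p-s)-(\bar y-\bar v)$, we conclude that

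$$0=\|\bar x-\bar u\|^2-\|\bar y-\bar v\|^2=\|p-s\|^2-2\langle\bar y-\bar v,p-s\rangle\ge\|p-s\|^2.\qquad\square$$

**Remark.** Here $p$ and $s$ are the projections of $\bar x-\bar y$ and $\bar u-\bar v$ onto the ball of radius $t$ about the origin. The last step is the classical argument that a projection onto a closed convex set is firmly nonexpansive.

**THEOREM 5.2** (Gowda and Sznajder [3, Theorem 5.1]). *For an algebra automorphism $L$ of $\mathcal L^n$, written as in (5.1), these conditions are equivalent:*

*(i) $L$ has the $\mathbf{GUS}$-property.*

*(ii) $L$ has the $\mathbf P$-property.*

*(iii) $L$ has the $\mathbf R_0$-property.*

*(iv) $L$ has the $\mathbf Q$-property.*

*(v) $-1\notin\sigma(L)$, that is, $-1\notin\sigma(D)$.*

*Proof.* By (5.1), $L$ is orthogonal and $L(K)=K$. Proposition 2.1 gives $(i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)$.

Assume (iv), and let $Lw=-w$. Then $L^Tw=L^{-1}w=-w$, so Lemma 3.1 gives $-\|w\|^2\ge0$. Hence $w=0$, which proves (v).

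Assume (v). Let $x$ and $u$ solve $\mathrm{LCP}(L,K,q)$, and put $y=Lx+q$ and $v=Lu+q$. Then

$$y_0-v_0=x_0-u_0\qquad\text{and}\qquad\bar y-\bar v=D(\bar x-\bar u).$$

Lemma 5.1 applies and yields $(I+D)(\bar x-\bar u)=0$, so $\bar x=\bar u$. Now (2.1) reads $(x_0-u_0)^2\le0$, and thus $x=u$. Every problem therefore has at most one solution. Taking $q=0$ gives the $\mathbf R_0$-property, and existence follows from Proposition 2.1(c). This proves (i). $\square$

**Concluding Remarks.** In both theorems, the consequences of global solvability come from Lemma 3.1, which uses only the self-duality of the cone. The lemma concerns only vectors on which $L$ and $L^T$ agree. It therefore does not settle the question, raised in [3], of whether the **Q**-property implies the $\mathbf R_0$-property for every automorphism of a symmetric cone.
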